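\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tv}{\mathrm{d_{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hel}{\mathrm{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\RLF}{R_{\mathsf{LF}}}
\newcommand{\Ta}{T_{\mathrm{a}}}
\newcommand{\Tna}{T_{\mathrm{na}}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tTheta}{\widetilde\Theta}

\title{The Largest Adaptivity Gap in Distribution 2-Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distribution 2-clustering, each of $k$ sampled distributions equals one of two unknown, well-separated distributions on $[n]$, and the task is to recover the partition. Kumar, Pote, and Scarlett showed that, when the two distributions are unrestricted, fixing the sample allocation in advance costs a worst-case factor of $\tTheta(k^{1/4})$. We determine how large this adaptivity gap can be when the distributions lie in a known class. For constant separation and $n\geq k^9$, the largest gap is $\sqrt k$ over all classes and $\min\{(k\log n)^{1/3},\sqrt k\}$ over convex classes, up to factors polylogarithmic in $k$ alone. Our bounds match for every size of the smaller cluster. The convex upper bound allows a constant-factor slack in the separation, and we show that some slack is necessary.

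The main ingredient is a result on likelihood-free hypothesis testing that holds in every convex class. Down to the cost of testing with known hypotheses, the target budget can be divided by any $t$ at the price of roughly $t\log n$ times as many reference samples. We construct classes showing that convexity and the factor $\log n$ are both needed.
\end{abstract}

\section{Introduction}

Distribution 2-clustering arises when many data sources are of two unknown types and must be sorted from samples. There are $k$ distributions on $[n]$, each equal to $P$ or $Q$ with $\tv(P,Q)\geq\varepsilon$, and the smaller cluster has known size $r$. An adaptive algorithm chooses which distribution to sample in light of earlier outcomes, while a non-adaptive algorithm commits to its allocation at the start. The ratio of their optimal budgets is the \emph{adaptivity gap}.

When $P$ and $Q$ range over the whole simplex, \citet{KPSa} found the adaptive complexity and \citet{KPSb} found the non-adaptive complexity. The resulting gap is $\tTheta(k^{1/4})$ in the worst case. In many statistical problems, however, $P$ and $Q$ belong to a known class, and this knowledge may help an adaptive algorithm more than a non-adaptive one. We ask how far the gap can be increased by the choice of class.

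In this paper, we answer this question for every $r$, up to polylogarithmic factors in $k$. Over all classes, the largest gap is $\min\{r,k/r\}$, which peaks at $\sqrt k$. Many familiar classes are convex, such as those defined by bounds on the probabilities, monotonicity, smoothness, or mixtures of given components. Over convex classes, the largest gap is
\[
\min\Big\{r,\ \sqrt{r\log n},\ \frac kr\Big\}.
\]
On domains of polynomial size this peaks at $k^{1/3}$, so the simplex is not extremal even among convex classes. The dependence on $\log n$ is also tight, and convex classes reach $\sqrt k$ once $\log n$ is about $\sqrt k$.

\subsection{Connection to Likelihood-Free Testing}

In likelihood-free hypothesis testing (LFHT), a test receives $s_P$ samples from $P$, $s_Q$ from $Q$, and $s_D$ from a target $D\in\{P,Q\}$, and must identify $D$. The reductions of \citet{KPSa,KPSb} extend to any class. Adaptive clustering with budget $T$ corresponds to the two LFHT budgets $(T,0,Tr/k)$ and $(T,T,T/k)$, while non-adaptive clustering also needs $(T,Tr/k,T/k)$. The gap therefore depends on the rate at which reference samples can replace target samples.

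On the simplex, \citet{KPSb} showed that $s_Q$ matters only through the product $s_D(s_Q+s_D)$. Their proof uses a quadratic statistic. We show that convexity alone lets reference samples replace target samples at this reciprocal rate, up to a logarithmic factor, when both reference budgets are increased.

\section{Preliminaries and Background}

A \emph{class} $\cC$ is a set of distributions on $[n]$ that is known to the algorithm. An \emph{$\varepsilon$-pair} is a pair $(P,Q)\in\cC^2$ with $\tv(P,Q)\geq\varepsilon$, and we only consider classes that contain one. Let $\RLF(\cC,\varepsilon)$ be the set of budgets $(s_P,s_Q,s_D)$ for which some test errs with probability at most $1/3$ on every $\varepsilon$-pair and both choices of $D$. Real budgets are rounded down. We write $(\infty,s_Q,s_D)\notin\RLF(\cC,\varepsilon)$ if no value of $s_P$ makes the triple feasible.

For $k\geq30$ and $1\leq r\leq k/2$, let $\Ta(\cC,\varepsilon)$ and $\Tna(\cC,\varepsilon)$ be the least budgets with which an adaptive and a non-adaptive algorithm, respectively, recover the partition with probability at least $2/3$. This must hold for every $\varepsilon$-pair and every partition with sizes $(r,k-r)$. Algorithms may be randomized, may never exceed their budget, and are not restricted computationally.

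For nonnegative vectors $p,q$, let
\[
\triangle(p,q)=\sum_z\frac{(p(z)-q(z))^2}{p(z)+q(z)},\qquad
\hel^2(p,q)=\sum_z\big(\sqrt{p(z)}-\sqrt{q(z)}\big)^2,
\]
with $0/0=0$. The function $\triangle$ is jointly convex, $\hel$ is a metric, and $\hel^2\leq\triangle\leq2\hel^2$. For distributions we also have $2\tv^2\leq\triangle$ and $\hel^2\leq\KL\leq\chi^2$. Logarithms are natural. In our results, $\tO$ and $\tTheta$ hide polylogarithmic factors in $k$, and never in $n$.

We use one testing result as a black box \citep{CDVV14,DK16}. If two distributions on $N$ points have $\ell_2$ norms at most $b$, then $O(bN/\gamma^2)$ samples from each suffice to decide, with error at most $1/3$, whether they are equal or at $\ell_1$ distance at least $\gamma$.

\subsection{Related Work}

\paragraph{LFHT.}
\citet{GP24} determined the symmetric tradeoff ($s_P=s_Q$) for four classes. In three of them, $s_Ps_D$ must be of the order of the squared goodness-of-fit complexity. \citet{JP25} found other tradeoffs for $\ell_p$ bodies in the Gaussian sequence model, and related testing to estimation for orthosymmetric convex sets. \citet{KPSb} determined the asymmetric region for the simplex. These analyses use the structure of the particular model, whereas Theorem~\ref{thm:exchange} assumes only convexity.

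\paragraph{Clustering of distributions.}
The closest work is \citet{KPSb}, whose $k^{1/4}$ is the largest gap for 2-clustering that we know of. The reductions in Lemma~\ref{lem:reductions} are essentially those of \citet{KPSa,KPSb}. We include proofs because we need them for arbitrary classes.

\paragraph{Techniques.}
Our test bets on random labels, as in sequential two-sample testing \citep{LC18,SR24}. Finding a time at which further observations barely move a posterior is the idea behind pinning and correlation rounding \citep{M08,RT12}. The fact that conditioning on a non-negligible event distorts each coordinate only slightly is familiar from parallel repetition \citep{R98}. Our convex construction uses the symmetric polynomials of key predistribution schemes \citep{B84,BDHKVY92}.

\section{Main Results}

Fix $\varepsilon\in(0,1/2]$. Let $G_{\mathrm{all}}(n,k,r)$ be the supremum of
\begin{equation}\label{eq:gap}
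\frac{\Tna(\cC,\varepsilon)}{\Ta(\cC,\varepsilon/4)}
\end{equation}
over all classes on $[n]$, and let $G_{\mathrm{cvx}}(n,k,r)$ be the supremum over convex classes.

\begin{theorem}\label{thm:gap}
For sufficiently large $k$, every $1\leq r\leq k/2$, and every $n\geq k^9$,
\[
G_{\mathrm{all}}(n,k,r)=\tTheta\Big(\min\Big\{r,\frac kr\Big\}\Big),\qquad
G_{\mathrm{cvx}}(n,k,r)=\tTheta\Big(\min\Big\{r,\sqrt{r\log n},\frac kr\Big\}\Big),
\]
where the constants depend only on $\varepsilon$.
\end{theorem}

Table~\ref{tab:gap} compares these values with the simplex. The smaller separation in the denominator of \eqref{eq:gap} only strengthens the lower bounds, and the upper bound for arbitrary classes holds without it. For convex classes, some slack is needed to exclude a boundary effect (Remark~\ref{rem:slack}).

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
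Class & Gap for a given $r$ & Maximum over $r$\\
\midrule
Simplex, worst $n$ \citep{KPSb} & $\min\{\sqrt r,\sqrt{k/r}\}$ & $k^{1/4}$\\
Worst convex class & $\min\{r,\sqrt{r\log n},k/r\}$ & $\min\{(k\log n)^{1/3},k^{1/2}\}$\\
Worst class & $\min\{r,k/r\}$ & $k^{1/2}$\\
\bottomrule
\end{tabular}
\caption{Adaptivity gaps for constant separation, up to logarithmic factors.}
\label{tab:gap}
\end{table}

Theorem~\ref{thm:gap} follows from two results on LFHT. The first exchanges target samples for reference samples.

\begin{theorem}\label{thm:exchange}
There is an absolute constant $C$ with the following property. Let $\cC$ be a convex class on $[n]$, let $\varepsilon\in(0,1]$, and suppose that $(s_P,s_Q,s_D)\in\RLF(\cC,\varepsilon/4)$. Set $\cL=\log(2ns_D)$. Then, for every $t\geq1$,
\[
C\cdot\Big(t\cL\,(s_P+s_D),\ \ t\cL\,(s_Q+s_D),\ \ \frac{s_D}{t}+\frac1{\varepsilon^2}\Big)\in\RLF(\cC,\varepsilon).
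\]
\end{theorem}

For example, suppose that closeness in a convex class can be tested at separation $\varepsilon/4$ with $a$ samples from each side. Then $(a,0,a)$ is feasible, so symmetric LFHT at separation $\varepsilon$ is possible whenever $1/\varepsilon^2\lesssim s_D\leq a$ and $s_Ps_D\gtrsim a^2\log(2na)$. Thus every convex class admits a product tradeoff of the kind found by \citet{GP24}.

The second result supplies the extremal classes.

\begin{theorem}\label{thm:examples}
Fix $\varepsilon_0\in(0,1/2]$, let $k$ be sufficiently large, and let $1\leq r\leq k/2$. The following hold with constants depending only on $\varepsilon_0$.
\begin{enumerate}
\item[(a)] There is a class $\cC$ on at most $k^9$ points with $(\infty,k,r)\notin\RLF(\cC,1/2)$, such that $\RLF(\cC,\varepsilon_0)$ contains
\[
(O(k),0,O(r))\quad\text{and}\quad(O(k),O(k),O(1)).
\]
\item[(b)] For every integer $1\leq g\leq\min\{r,k/r\}$, there is a convex class $\cC$ on at most $k^{9\lceil g^2/r\rceil}$ points with $(\infty,gr,g)\notin\RLF(\cC,1/2)$, such that $\RLF(\cC,\varepsilon_0)$ contains
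\[
(\tO(k),0,\tO(r))\quad\text{and}\quad(\tO(k),\tO(k),O(1)).
\]
\end{enumerate}
\end{theorem}

Part (a), with $r=\lfloor\sqrt k\rfloor$, shows that Theorem~\ref{thm:exchange} fails without convexity. In part (b), lowering the target budget from about $r$ to $g$ corresponds to $t\approx r/g$. It requires more than $gr\approx t\cdot r\cdot g^2/r$ samples from $Q$, and $g^2/r\gtrsim\log n/\log k$ when $g^2\geq r$. Hence the factor $\log n$ in the $Q$-budget of Theorem~\ref{thm:exchange} is optimal up to polylogarithmic factors in $k$.

\subsection{Proof Ideas}

For the upper bound, we place a prior on $(P,Q)$ and follow the posterior means $p,q$ as reference samples arrive. If $\triangle(p,q)\geq\kappa$ holds reliably, then $O(1/\kappa)$ target samples suffice. While $p$ and $q$ are still close, consider the \emph{recentered} pair
\[
\frac{P+q}{2},\qquad\frac{Q+p}{2}.
\]
It lies in the class by convexity, it is well separated, and its two members have the same posterior mean. The given test distinguishes them, so one more batch of reference samples must move the posterior mean of $Q-P$ by about $1/s_D$ in a weighted squared norm. A martingale inequality bounds the total movement by about $\kappa\log n$. Hence about $\kappa s_D\log n$ batches suffice to reach separation $\kappa$.

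For the lower bound, $P$ is uniform and $Q$ looks uniform until a hidden key is learned, except that it occasionally emits a \emph{tag}. Tags allow a member of the $Q$-cluster to be detected, but they are too rare to classify all $k$ distributions cheaply. In a convex class, one must also distinguish $Q$ from mixtures over many keys, which emit tags at the same rate. We therefore design tags for which agreement of keys is easy to check while the key remains hard to learn.

\section{Upper Bound}

In this section, we prove Theorem~\ref{thm:exchange}. We may take the budgets to be integers. If $s_D\leq2/\varepsilon^2$, the given test already suffices. Otherwise set
\[
\kappa=\min\{t/s_D,\ \varepsilon^2/2\},\qquad\text{so that}\qquad 1/\kappa\leq s_D.
\]

It is enough to find, for each finitely supported prior on $\varepsilon$-pairs, a test whose two error probabilities sum to at most $0.3$ on average. Indeed, randomized tests with given budgets form a compact convex subset of a finite-dimensional space, and their errors are affine. The minimax theorem then gives one test for any finite set of pairs, and compactness gives one test for all pairs. We fix such a prior and write $\omega=(P,Q)$ for a draw from it.

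We group the reference samples into \emph{units} $\xi_i=(\ell_i,Z_i,S_i)$, which are i.i.d.\ given $\omega$:
\begin{itemize}
\item The label $\ell_i$ is a uniform sign. The point $Z_i$ is drawn from $P$ if $\ell_i=-1$ and from $Q$ if $\ell_i=+1$.
\item Independently, $S_i$ consists of $\lceil s_P/s_D\rceil$ samples from $P$ and $\lceil s_Q/s_D\rceil$ samples from $Q$.
\end{itemize}
Let $\nu_\omega$ be the law of one unit, and define $p_x=\E[P\mid\xi_{\leq x}]$ and $q_x=\E[Q\mid\xi_{\leq x}]$. The main step is the following lemma, proved in Section~\ref{sec:separate}.

\begin{lemma}\label{lem:separate}
There is an absolute constant $C_0$ such that $\Pr[\triangle(p_x,q_x)<\kappa]\leq1/20$ for every integer $x\geq C_0t\cL s_D$.
\end{lemma}

\subsection{The Test}

Let $x_0=\lceil C_0t\cL s_D\rceil$ and $m=\lceil120/\kappa\rceil$. The test proceeds as follows.
\begin{enumerate}
\item Draw $x_0$ units. Then draw $m$ further units, in which $Z_i$ is taken from $D$ instead of $Q$ when $\ell_i=+1$.
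\item Evaluate the functions $p_i,q_i$ on these data, using arbitrary distributions on sequences of prior probability zero. Set $f_i=(q_i-p_i)/(q_i+p_i)$, which takes values in $[-1,1]$.
\item Compute $W=\prod_{i=x_0+1}^{x_0+m}\big(1+\ell_if_{i-1}(Z_i)\big)$, and answer $D=Q$ if and only if $W\geq10$.
\end{enumerate}
Since $m=O(s_D)$, there are $O(t\cL s_D)$ units in total, and the budgets are as claimed.

If $D=P$, each of the last $m$ labels is independent of its point and of the past. Thus $\E W=1$, and the error probability is at most $0.1$.

If $D=Q$, all units follow the Bayesian model. Writing $p,q,f$ for the values at time $i-1$, we have
\[
\E\big[(1+\ell_if(Z_i))^{-1/2}\,\big|\,\xi_{<i}\big]
=\sum_z\frac{p(z)+q(z)}2\cdot\frac{\sqrt{1+f(z)}+\sqrt{1-f(z)}}2
\leq1-\frac{\triangle(p,q)}{16},
\]
because $\sqrt{1+f}+\sqrt{1-f}\leq2-f^2/4$. Therefore
\[
W^{-1/2}\exp\Big(\frac1{16}\sum_{i=x_0}^{x_0+m-1}\triangle(p_i,q_i)\Big)
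\]
has mean at most $1$, and it is at most $10$ with probability at least $0.9$. By Lemma~\ref{lem:separate} and Markov's inequality, at least half of the $m$ summands are at least $\kappa$ with probability at least $0.9$. On both events, $W\geq e^{m\kappa/16}/100\geq10$. The two errors thus sum to at most $0.3$, as required.

\subsection{The Posterior Means Separate}\label{sec:separate}

We use the following martingale inequality, proved in Appendix~\ref{app:ub}. It is the only place where the domain size enters.

\begin{lemma}\label{lem:martingale}
Let $(u_j,v_j)_{j=0}^N$ be a martingale of pairs of distributions on $[n]$ with $\E\triangle(u_N,v_N)\leq\kappa$. For every $\zeta\in(0,1)$, there is $j<N$ such that
\[
\E\,\triangle\Big(\frac{u_{j+1}+v_j}2,\frac{v_{j+1}+u_j}2\Big)\leq\zeta+O\Big(\frac{\kappa\log(2n/\zeta)}N\Big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:separate}]
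Suppose that the event $A=\{\triangle(p_x,q_x)<\kappa\}$ has probability greater than $1/20$. For the rest of the proof, all laws, expectations, and entropies are taken under $\Pr[\,\cdot\mid A]$ unless stated otherwise. Set $b=4s_D$ and $\zeta=1/(1000b)$. For large $C_0$ we have $x\geq10^4b$.

\paragraph{Step 1: Conditioning changes each unit only slightly.}
The event $A$ is a symmetric function of $\xi_1,\ldots,\xi_x$, so the units remain exchangeable given $\omega$. Define
\[
e_i=\E\,\KL\big(\mathrm{Law}(\xi_i\mid\omega,\xi_{<i})\,\big\|\,\nu_\omega\big).
\]
The conditioned law has divergence less than $\log20<3$ from the original law, so $\sum_{i\leq x}e_i\leq3$ by the chain rule. Removing $\xi_1$ from the conditioning in $e_{i+1}$ cannot increase it, by convexity, and gives $e_i$, by exchangeability. Hence $e_i$ is nondecreasing, and
\begin{equation}\label{eq:distortion}
e_i\leq6/x\qquad\text{for all }i\leq x/2.
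\end{equation}

\paragraph{Step 2: Choosing a block.}
Let $\bar p_i,\bar q_i$ be the means of $P,Q$ given $\xi_{\leq i}$ under the conditioned law. They form a martingale, and they lie in $\cC$ by convexity. Since $A$ is determined by $\xi_{\leq x}$, we have $(\bar p_x,\bar q_x)=(p_x,q_x)$. Jensen's inequality therefore gives, for every $i\leq x$,
\begin{equation}\label{eq:close}
\triangle(\bar p_i,\bar q_i)\leq\kappa,\qquad\text{and hence}\qquad\tv(\bar p_i,\bar q_i)\leq\varepsilon/2.
\end{equation}
Apply Lemma~\ref{lem:martingale} at the times $0,b,\ldots,Nb$, where $N=\lfloor x/(2b)\rfloor$. We have $\kappa\leq t/s_D$, $\log(2n/\zeta)=O(\cL)$, and $N=\Omega(C_0t\cL)$. For large $C_0$, we obtain deterministic times $\tau$ and $j=\tau+b\leq x/2$ with
\begin{equation}\label{eq:quiet}
\E\,\triangle\Big(\frac{\bar p_j+\bar q_\tau}2,\frac{\bar q_j+\bar p_\tau}2\Big)\leq2\zeta.
\end{equation}
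We call the units $\tau+1,\ldots,j$ the \emph{block}.

\paragraph{Step 3: Recentering.}
Let $P^\circ=(P+\bar q_\tau)/2$ and $Q^\circ=(Q+\bar p_\tau)/2$. By convexity and \eqref{eq:close}, this is always an $(\varepsilon/4)$-pair. Modify the block as follows. Independently with probability $1/2$, replace each $P$-sample by a draw from $\bar q_\tau$ and each $Q$-sample by a draw from $\bar p_\tau$. Here $Z_i$ counts as a $P$-sample or a $Q$-sample according to its label. This operation turns the law $\nu_{(P,Q)}$ into $\nu_{(P^\circ,Q^\circ)}$.

Write $(\ell_i,Z_i^\circ,S_i^\circ)$ for the modified units and $\boldsymbol\ell$ for the vector of their $b$ labels. Let $Y$ consist of $\xi_{\leq\tau}$ and all the pairs $(Z_i^\circ,S_i^\circ)$.

\paragraph{Step 4: The labels are nearly independent of $Y$.}
Let $\cG=(\xi_{<j},S_j)$, and let $\hat p,\hat q$ be the means of $P^\circ,Q^\circ$ given $\cG$. By \eqref{eq:quiet} and Jensen's inequality, $\E\triangle(\hat p,\hat q)\leq2\zeta$.

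Write the law of $(\ell_j,Z_j^\circ)$ given $\cG$ as $\mu=(\mu_-,\mu_+)$, where $\mu_\pm(z)$ is the probability of $(\pm1,z)$. Let $\hat\mu=(\hat p/2,\hat q/2)$. By the chain rule, the law of $(\ell_j,Z_j)$ given $(\omega,\cG)$ has expected divergence at most $e_j$ from $(P/2,Q/2)$. Applying the modification and then averaging over $\omega$ given $\cG$ cannot increase the divergence, so $\E\KL(\mu\|\hat\mu)\leq e_j$. The triangle inequality for $\hel$ gives
\[
\triangle(\mu_-,\mu_+)\leq6\,\hel^2(\mu,\hat\mu)+6\,\hel^2(\hat p/2,\hat q/2)\leq6\,\KL(\mu\|\hat\mu)+3\triangle(\hat p,\hat q).
\]
We now compare the conditional law of $\ell_j$ with a uniform sign, using $\KL\leq\chi^2$. With $H$ denoting entropy,
\[
\log2-H(\ell_j\mid\cG,Z_j^\circ)\leq\E\triangle(\mu_-,\mu_+)\leq\frac{36}x+6\zeta\leq\frac1{100b}.
\]

Both $Y$ and the other labels can be generated from $(\cG,Z_j^\circ)$ with independent randomness. So the entropy of $\ell_j$ given $Y$ and the other labels is at least $\log2-1/(100b)$. By exchangeability, the same holds for every label in the block, and the chain rule gives
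\[
H(\boldsymbol\ell\mid Y)\geq b\log2-\frac1{100}.
\]
By Pinsker's inequality, replacing $\boldsymbol\ell$ with fresh uniform signs changes the law of $(Y,\boldsymbol\ell)$ by at most $0.08$ in total variation.

\paragraph{Step 5: The given test detects the labels.}
Run the given test with reference samples taken from the $S_i^\circ$. Let $\psi_\pm\in[0,1]$ be its probability of answering $Q$ when the target samples are the first $s_D$ points $Z_i^\circ$ with label $\pm1$. Set $\psi_+=\psi_-=0$ if either label occurs fewer than $s_D$ times. With fresh labels, $\psi_+-\psi_-$ has mean zero by symmetry. Step 4 therefore gives
\begin{equation}\label{eq:blind}
\E[\psi_+-\psi_-]\leq0.16.
\end{equation}

Now keep the law of $(\omega,\xi_{\leq\tau})$, but draw the block i.i.d.\ from $\nu_\omega$ before modifying it. By \eqref{eq:distortion} and Pinsker's inequality, this changes the joint law by at most $\sqrt{3b/x}<0.02$ in total variation. The modified block is now i.i.d.\ from $\nu_{(P^\circ,Q^\circ)}$. By Chebyshev's inequality, both labels occur at least $s_D$ times with probability at least $1-s_D/(s_D+1)^2\geq3/4$. Given such labels, the guarantee of the test on $(P^\circ,Q^\circ)$ makes the mean of $\psi_+-\psi_-$ at least $1/3$. Returning to the conditioned law, we get
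\[
\E[\psi_+-\psi_-]\geq\frac14-0.04=0.21,
\]
which contradicts \eqref{eq:blind}.
\end{proof}

\section{Lower Bound}

In this section, we prove Theorem~\ref{thm:examples}. In both constructions, the domain consists of a \emph{main part}, with uniform distribution $U$, and a disjoint set of \emph{tags}. The hard instances have $P=U$ and
\begin{equation}\label{eq:form}
Q=(1-\beta)(1+f)U+\beta R.
\end{equation}
Here $\beta\leq1/100$, the function $f$ takes the values $\pm1$ equally often on the main part, and $R$ is a distribution on tags. In particular, $\tv(U,Q)=1/2$. Inner products of sign vectors are normalized by their length. The following lemma is proved in Appendix~\ref{app:lb}.

\begin{lemma}\label{lem:hiding}
Let $s_Q,s_D$ be integers with $\beta s_D\leq1/100$. Let $(f,R)$ be random, with $U$ and every resulting $Q$ in $\cC$. Suppose that, for every outcome of $\lfloor25\beta s_Q\rfloor$ samples from $R$, two independent posterior draws $f,f'$ satisfy
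\[
\E(1+\langle f,f'\rangle)^{s_Q+s_D}\leq1.01.
\]
Then $(\infty,s_Q,s_D)\notin\RLF(\cC,1/2)$.
\end{lemma}

Both constructions use a set $\Theta$ of \emph{keys} with $\log|\Theta|=O(k\log k)$, together with vectors $\phi_\theta\in\{\pm1\}^{k^6}$ such that
\begin{equation}\label{eq:code}
|\langle\phi_\theta,\phi_{\theta'}\rangle|\leq k^{-2}\qquad\text{for all }\theta\neq\theta'.
\end{equation}
Such vectors exist for large $k$, since a random pair violates \eqref{eq:code} with probability at most $2e^{-k^2/2}$.

\subsection{Arbitrary Classes}\label{sec:general}

Take $|\Theta|=2^{3k}$ and $\beta=1/(100r)$. The main part is $[k^6]\times\{\pm1\}$, and there is a single tag. Let $Q_\theta$ be given by \eqref{eq:form} with $f(w,y)=y\phi_\theta(w)$, and let $\cC=\{U\}\cup\{Q_\theta:\theta\in\Theta\}$.

Draw $\theta$ uniformly. The tag carries no information about $\theta$, and
\[
\E(1+\langle f,f'\rangle)^{k+r}\leq(1+k^{-2})^{2k}+2^{-3k}2^{2k}\leq1.01.
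\]
Lemma~\ref{lem:hiding} gives $(\infty,k,r)\notin\RLF(\cC,1/2)$.

Distinct members of $\cC$ are at distance at least $0.4$. By Hoeffding's inequality and a union bound over a separating set for each pair, $O(\log|\cC|)=O(k)$ samples identify any member with probability $0.99$. Once both references are identified, $O(1)$ target samples suffice.

Now suppose that only $P$ is identified. If $P=U$, we look for the tag among $O(r)$ target samples. If $P=Q_\theta$, every other member puts mass at least $0.4$ outside its support, so $O(1)$ target samples suffice. This proves Theorem~\ref{thm:examples}(a).

\subsection{Convex Classes}

\paragraph{Overview.}
A key is now a polynomial, and a tag reveals its restriction to a line. Two tags from the same plane can be checked against each other, so a few tags expose a key of large weight in a mixture. Learning that key takes many more tags. The main part multiplies $\phi_\theta$ by a further sign pattern of length $r^2$. A test that knows the key detects the pattern from $O(r)$ samples, while a test that does not know it needs more than $gr$.

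\paragraph{Construction.}
Set
\[
L=\lceil g^2/r\rceil,\qquad B=\lceil r/L\rceil,\qquad K=\lceil\log^2k\rceil,\qquad\beta=\frac{\varepsilon_0}{100g}.
\]
Since $g\leq r$ and $g^2\leq gr\leq k$, we have $L\leq r$ and
\begin{equation}\label{eq:params}
r\leq BL\leq2r,\qquad B\leq2r^2/g^2,\qquad g^2\leq rL\leq BL^2\leq3k.
\end{equation}
Let $\F$ be a finite field with $Kk\leq|\F|\leq2Kk$. Fix subsets $J,I\subseteq\F$ with $|J|=KB$ and $|I|=KL$.
\begin{itemize}
\item \textbf{Keys.} Let $\Theta$ be the space of polynomials $\theta(j,u,v)$ over $\F$ that are symmetric in $(u,v)$, have degree less than $B$ in $j$, and have degree less than $L$ in each of $u$ and $v$. Its dimension is $BL(L+1)/2$, so $\log|\Theta|=O(k\log k)$.
\item \textbf{Tags.} A tag is a triple $(j,u,\pi)$ with $j\in J$, $u\in I$, and $\pi$ a univariate polynomial of degree less than $L$. Let $R_\theta$ be uniform on
\[
\Gamma_\theta=\{(j,u,\theta(j,u,\cdot)):j\in J,\ u\in I\},
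\]
a set of size $V=K^2BL$.
\item \textbf{Patterns.} Let $\Sigma$ be a multiset in $\{\pm1\}^{r^2}$ whose uniform element has $2k$-wise independent uniform coordinates. Taking one bit of each value of a random polynomial of degree less than $2k$ over a binary field gives $\log|\Sigma|=O(k\log k)$.
\item \textbf{Main part.} This is $[r^2]\times[k^6]\times\{\pm1\}$. On it, define $f_{\theta,\sigma}(i,w,y)=y\,\sigma(i)\,\phi_\theta(w)$. We extend $f_{\theta,\sigma}$ by zero to the tags.
\end{itemize}
Let $Q_{\theta,\sigma}$ be given by \eqref{eq:form} with $f=f_{\theta,\sigma}$ and $R=R_\theta$. The class $\cC$ is the convex hull of $U$ and all the $Q_{\theta,\sigma}$. Its domain has $2r^2k^6+V|\F|^L\leq k^{9L}$ points.

Counting roots one variable at a time shows that
\begin{equation}\label{eq:roots}
\text{two distinct keys agree on at most a $3/K$ fraction of $J\times I\times I$.}
\end{equation}
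In particular, $|\Gamma_\theta\cap\Gamma_{\theta'}|\leq3V/K$ for $\theta\neq\theta'$.

\subsubsection{The Infeasible Budget}

Draw $\theta$ and $\sigma$ independently and uniformly, and take $s_Q=gr$ and $s_D=g$. Lemma~\ref{lem:hiding} conditions on at most $r/4$ tags. Each tag imposes $L$ linear equations on $\theta$, at a position $(j,u)$ that is independent of $\theta$. So the posterior of $\theta$ is uniform on an affine space of dimension at least
\[
BL^2/2-rL/4\geq g^2/4,
\]
and $\sigma$ remains uniform and independent of $\theta$.

Let $s=s_Q+s_D\leq2gr\leq2k$. We have $\langle f_{\theta,\sigma},f_{\theta',\sigma'}\rangle=\langle\sigma,\sigma'\rangle\langle\phi_\theta,\phi_{\theta'}\rangle$. Splitting according to whether $\theta=\theta'$ gives
\[
\E(1+\langle f,f'\rangle)^s\leq(1+k^{-2})^{2k}+|\F|^{-g^2/4}\,\E(1+\langle\sigma,\sigma'\rangle)^s.
\]
The last expectation is of a polynomial of degree at most $2k$ in $\sigma$, so it may be computed with fully independent signs. It is therefore at most $\exp(s^2/(2r^2))\leq e^{2g^2}$. The total is at most
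\[
e^{2/k}+(e^8/|\F|)^{g^2/4}\leq1.01
\]
for large $k$. Hence $(\infty,gr,g)\notin\RLF(\cC,1/2)$.

\subsubsection{The Feasible Budgets}

Let $(P,Q)$ be any $\varepsilon_0$-pair in $\cC$, and set $\gamma=\varepsilon_0^2/8$. Fix representations of $P$ and $Q$ as mixtures, with weights $\lambda^P_{\theta,\sigma}$ and $\lambda^Q_{\theta,\sigma}$ on $Q_{\theta,\sigma}$. Write $\lambda^P_\theta=\sum_\sigma\lambda^P_{\theta,\sigma}$, and define $\lambda^Q_\theta$ in the same way.

\paragraph{A witness.}
Let $F=(1-\beta)\sum_{\theta,\sigma}(\lambda^P_{\theta,\sigma}-\lambda^Q_{\theta,\sigma})f_{\theta,\sigma}$. On the main part, $P-Q=(F+c)U$ for a constant $c$ with $|c|\leq\beta$. The tags contribute at most $2\beta$ to $\|P-Q\|_1$. Hence $\E_U|F|\geq2\varepsilon_0-3\beta\geq\varepsilon_0$, and
\[
\varepsilon_0^2\leq\E_UF^2\leq2\max_{\theta,\sigma}|\E_U[Ff_{\theta,\sigma}]|.
\]
Since $\E_Uf_{\theta,\sigma}=0$, there is a \emph{witness} $(\theta^*,\sigma^*)$ with
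\begin{equation}\label{eq:witness}
|\E_Pf_{\theta^*,\sigma^*}-\E_Qf_{\theta^*,\sigma^*}|\geq4\gamma.
\end{equation}

\paragraph{Testing with both references.}
With $O(\log(|\Theta||\Sigma|))=O(k\log k)$ samples from each reference, we can estimate the means of all the $f_{\theta,\sigma}$ under $P$ and $Q$ to within $\gamma/4$, with probability $0.9$. Choose the function with the largest estimated difference. By \eqref{eq:witness}, that difference exceeds $3\gamma$, so $O(1)$ target samples determine which of the two means matches $D$. This gives the budget $(\tO(k),\tO(k),O(1))$.

\paragraph{Testing with one reference.}
By \eqref{eq:code}, $|\E_Pf_{\theta,\sigma}|\leq\lambda^P_\theta+k^{-2}$, and likewise for $Q$. So \eqref{eq:witness} gives $\lambda^P_{\theta^*}+\lambda^Q_{\theta^*}\geq3\gamma$ for large $k$. At least one of the following must hold:
\[
\text{(i)}\quad\lambda^P_{\theta^*}\geq\gamma,\qquad\qquad
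\text{(ii)}\quad\sum_\theta(\lambda^P_\theta-\lambda^Q_\theta)^2\geq\gamma^2.
\]
We give one test for each case. Each test rejects with probability at most $0.1$ if $D=P$, and with probability at least $0.9$ if $D=Q$ and its case holds. We answer $D=Q$ if either test rejects.

\paragraph{Case (i): The witness key is heavy in $P$.}
Draw $s=\lceil V\log(100V)/(\beta\gamma)\rceil$ samples from $P$. By \eqref{eq:params}, $s=\tO(gr)=\tO(k)$. List all keys $\theta$ for which every point of $\Gamma_\theta$ was observed. In case (i), each point of $\Gamma_{\theta^*}$ has probability at least $\beta\gamma/V$, so $\theta^*$ is listed with probability at least $0.99$.

Let $a=\lceil100\beta s/V\rceil=O(\log k)$. With probability at least $0.99$, at most $aV$ tags are observed. The list then has fewer than $2a$ keys, since the sets $\Gamma_\theta$ of $2a$ keys would cover at least
\[
2aV-\binom{2a}2\frac{3V}K>aV
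\]
points for large $k$. If the list has $2a$ or more keys, the test accepts.

For each listed key $\theta$, transform fresh samples from $P$ and $D$ by the map $(i,w,y)\mapsto(i,y\phi_\theta(w))$, sending tags to uniform elements of $[r^2]\times\{\pm1\}$. The resulting distributions have a uniform first coordinate, so their $\ell_2$ norms are at most $1/r$. They are equal if $D=P$. If $D=Q$ and $\theta=\theta^*$, they are at $\ell_1$ distance at least $4\gamma$ by \eqref{eq:witness}. Run the closeness test from Section~2 for each listed key, amplified to error $1/(200a)$, and reject if any run rejects. This uses $\tO(r)$ further samples from each of $P$ and $D$.

\paragraph{Case (ii): The key weights differ.}
Call two tags $(j,u,\pi)$ and $(j',u',\pi')$ \emph{consistent} if $j=j'$ and $\pi(u')=\pi'(u)$. Let $\Psi(z,z')=|J|/\beta^2$ if $z$ and $z'$ are consistent tags, and let $\Psi(z,z')=0$ otherwise.

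Consider independent tags from $R_\theta$ and $R_{\theta'}$. Because keys are symmetric, they are consistent with probability $1/|J|$ if $\theta=\theta'$. By \eqref{eq:roots}, this probability is at most $3/(K|J|)$ if $\theta\neq\theta'$. Therefore, for $D_1,D_2\in\{P,D\}$,
\[
\Big|\E_{D_1\otimes D_2}\Psi-\sum_\theta\lambda^{D_1}_\theta\lambda^{D_2}_\theta\Big|\leq\frac3K.
\]
Moreover, $\E\Psi\leq1$, and the conditional mean of $\Psi$ given either argument is at most $1/\beta$. So the average of $\Psi$ over all pairs from two independent samples of size $s'$ has variance at most
\[
\frac2{\beta s'}+\frac{|J|}{(\beta s')^2}.
\]
Apply this estimator to $(P,P)$, $(D,D)$, and $(P,D)$, with $s'$ a large constant multiple of $\sqrt{|J|}/\beta$. For large $k$, this estimates $\sum_\theta(\lambda^P_\theta-\lambda^D_\theta)^2$ to within $\gamma^2/3$ with probability at least $0.9$. Reject if the estimate exceeds $\gamma^2/2$. By \eqref{eq:params}, $s'=O(g\sqrt{KB})=\tO(r)$.

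Together, the two tests give the budget $(\tO(k),0,\tO(r))$. This completes the proof of Theorem~\ref{thm:examples}(b).

\section{Application: The Adaptivity Gap}

We now deduce Theorem~\ref{thm:gap}. The following lemma translates between clustering and LFHT, and is proved in Appendix~\ref{app:clustering}.

\begin{lemma}\label{lem:reductions}
Fix any class $\cC$ and separation $\varepsilon$, and write $\RLF=\RLF(\cC,\varepsilon)$.
\begin{enumerate}
\item[(a)] If $\Ta\leq T$, then $\RLF$ contains $(T,0,10Tr/k)$ and $(T,T,20T/k)$. If $\Tna\leq T$, then $\RLF$ contains $(T,10Tr/k,20T/k)$.
\item[(b)] Suppose that $(T,0,Tr/k)\in\RLF$. If also $(T,T,T/k)\in\RLF$, then $\Ta=O(T\log k)$. If also $(T,Tr/k,T/k)\in\RLF$, then $\Tna=O(T\log k)$.
\end{enumerate}
\end{lemma}

Every successful test needs at least one target sample, so part (a) implies $\Ta\geq k/20$.

\paragraph{Upper bound for arbitrary classes.}
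Let $T=\Ta(\cC,\varepsilon)$. The triple $(T',T'r/k,T'/k)$ dominates $(T,0,10Tr/k)$ when $T'=10rT$, and it dominates $(T,T,20T/k)$ when $T'=10(k/r)T$. In either case, $(T',0,T'r/k)$ is feasible as well. Lemma~\ref{lem:reductions} gives
\begin{equation}\label{eq:all-ub}
\Tna(\cC,\varepsilon)=O\big(\min\{r,k/r\}\log k\big)\cdot\Ta(\cC,\varepsilon).
\end{equation}
Since $\Ta(\cC,\varepsilon)\leq\Ta(\cC,\varepsilon/4)$, this bounds both $G_{\mathrm{all}}$ and $G_{\mathrm{cvx}}$.

\paragraph{Upper bound for convex classes.}
Let $T=\Ta(\cC,\varepsilon/4)$, and apply Theorem~\ref{thm:exchange} to the triple $(T,0,10Tr/k)$. Learning every input distribution shows that $T=O(kn\log k/\varepsilon^2)$, so $\cL=O(\log(nk/\varepsilon))$.

If $r\geq\cL$, take $t=\sqrt{r/\cL}$. Then $(T',T'r/k,T'/k)\in\RLF(\cC,\varepsilon)$ for some $T'=O(\sqrt{r\cL}\,T+k/\varepsilon^2)$ with $T'\geq10T$, and Lemma~\ref{lem:reductions}(b) applies. If $r<\cL$, use \eqref{eq:all-ub} instead. In both cases,
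\begin{equation}\label{eq:cvx-ub}
\Tna(\cC,\varepsilon)=O(\log k)\cdot\Big(\sqrt{r\log(nk/\varepsilon)}\;\Ta(\cC,\varepsilon/4)+\frac k{\varepsilon^2}\Big).
\end{equation}
The constants in \eqref{eq:all-ub} and \eqref{eq:cvx-ub} are absolute. For fixed $\varepsilon$, the last term is absorbed because $\Ta\geq k/20$. As $n\geq k^9$, we obtain the stated upper bound on $G_{\mathrm{cvx}}$.

\paragraph{Lower bounds.}
Apply Theorem~\ref{thm:examples} with $\varepsilon_0=\varepsilon/4$, padding the domain to $[n]$. For both constructions, Lemma~\ref{lem:reductions}(b) gives $\Ta(\cC,\varepsilon/4)=\tO(k)$.

On the other hand, if $(\infty,s_Q,s_D)\notin\RLF(\cC,1/2)$, then Lemma~\ref{lem:reductions}(a) gives
\[
\Tna(\cC,\varepsilon)\geq\Tna(\cC,1/2)\geq\frac k{20}\min\Big\{\frac{s_Q}r,\ s_D\Big\}.
\]
The minimum equals $\min\{k/r,r\}$ for the first construction and $g$ for the second. For the second, choose
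\[
L_0=\Big\lfloor\frac{\log n}{9\log k}\Big\rfloor\geq1,\qquad
g=\big\lfloor\min\{r,\sqrt{rL_0},k/r\}\big\rfloor.
\]
Then $\lceil g^2/r\rceil\leq L_0$, so the class fits on $[n]$. This completes the proof of Theorem~\ref{thm:gap}.

\begin{remark}[Some slack is necessary]\label{rem:slack}
Take the convex hull of the class in Section~\ref{sec:general}. Its only $(1/2)$-pairs consist of $U$ and some $Q_\theta$ (Appendix~\ref{app:lb}). If both algorithms work at separation exactly $1/2$, this convex class therefore has gap $\Omega(\min\{r,k/r\}/\log k)$ on a domain of polynomial size. So \eqref{eq:cvx-ub} is false with $\varepsilon$ in place of $\varepsilon/4$. The slack has no effect on classes with $\Ta(\cC,\varepsilon/4)=\tO(\Ta(\cC,\varepsilon))$, such as the simplex.
\end{remark}

\section{Conclusion}

We determined the largest adaptivity gap in distribution 2-clustering over all classes and over convex classes. On domains of polynomial size, the exponent $1/4$ of the simplex rises to $1/3$ for convex classes and to $1/2$ in general, and no further. The convex bound follows from a tradeoff between target and reference samples that holds in every convex class. Our test for this tradeoff comes from the minimax theorem, and we do not know an efficient version. It also multiplies both reference budgets by $t$, whereas on the simplex only the smaller one needs to grow until the two are equal. Whether that is true of every convex class remains open.

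\appendix

\section{Proofs for the Upper Bound}\label{app:ub}

\begin{proof}[Proof of Lemma~\ref{lem:martingale}]
Fix a step $j$ and a point $z\in[n]$. Write $d=v_j(z)-u_j(z)$ and $w=v_j(z)+u_j(z)$, and let $d',w'$ be the same quantities at time $j+1$. The contribution of $z$ to the divergence in the lemma is
\[
\frac{(d'-d)^2}{2(w+w')}.
\]
For a scale $a>0$, define
\[
A_a=d'-d\,\frac{w'+a}{w+a},\qquad\rho_a=\frac{A_a^2}{w'+a}.
\]
Expanding the square gives
\[
\rho_a=\frac{d'^2}{w'+a}-\frac{d^2}{w+a}-\frac{2d}{w+a}(d'-d)+\frac{d^2}{(w+a)^2}(w'-w).
\]
The last two terms have mean zero by the martingale property, and the first two telescope over $j$. Hence, for each fixed $a$,
\begin{equation}\label{eq:scale}
\sum_{j<N}\sum_z\E\rho_a\leq\E\triangle(u_N,v_N)\leq\kappa.
\end{equation}

Two consecutive scales determine the increment $d'-d$, through the identity
\[
(w+2a)A_{2a}-(w+a)A_a=a(d'-d).
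\]
Suppose that $w+w'\geq\zeta/n$, and let $a$ be the integer power of two with $w+w'\leq a<2(w+w')$. Then $|d'-d|\leq3|A_{2a}|+2|A_a|$, so
\[
(d'-d)^2\leq13(A_{2a}^2+A_a^2)\leq39a(\rho_{2a}+\rho_a)\leq78(w+w')(\rho_{2a}+\rho_a).
\]
Since $w+w'\leq4$, both scales belong to the set $\mathcal A$ of powers of two in $[\zeta/n,8]$.

If instead $w+w'<\zeta/n$, the contribution of $z$ is at most $\zeta/n$, because $|d'-d|\leq w+w'$. In either case, the contribution is at most $\zeta/n+39\sum_{a\in\mathcal A}\rho_a$. Summing over $z$ and $j$ and using \eqref{eq:scale} gives an expected total of at most $N\zeta+39|\mathcal A|\kappa$. Since $|\mathcal A|=O(\log(2n/\zeta))$, averaging over $j$ proves the lemma.
\end{proof}

\section{Proofs for the Lower Bound}\label{app:lb}

\begin{proof}[Proof of Lemma~\ref{lem:hiding}]
Take $P=U$, so that the $P$-samples carry no information. Write $M=(1+f)U$. We make three changes to the experiment and bound the effect of each in total variation.
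\begin{enumerate}
\item When $D=Q$, draw the target samples from $M$. This costs at most $\beta s_D\leq1/100$.
\item Generate the $Q$-samples by tossing $\beta$-biased coins and reading from two pools, one with $s_Q$ samples from $M$ and one with $\lfloor25\beta s_Q\rfloor$ samples from $R$. Output a failure symbol if the second pool runs out. By Markov's inequality, this costs at most $1/25$ under each hypothesis.
\item Replace all samples from $M$ by samples from $U$. Given the pool of tags, the law of $s_Q+s_D$ samples from $M$ has $\chi^2$ divergence $\E(1+\langle f,f'\rangle)^{s_Q+s_D}-1\leq0.01$ from the uniform law. Since $\tv\leq\frac12\sqrt{\chi^2}$, this costs at most $1/20$ under each hypothesis.
\end{enumerate}
After these changes, the two hypotheses give the same law. The original laws are therefore at distance at most $1/100+2/25+2/20<1/3$, so no test has both errors at most $1/3$.
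\end{proof}

\begin{proof}[Proof of the claim in Remark~\ref{rem:slack}]
For large $k$ we have $\beta>k^{-2}$, and hence
\[
\tv(Q_\theta,Q_{\theta'})\leq(1-\beta)(1+k^{-2})/2<1/2=\tv(U,Q_\theta).
\]
By convexity of $\tv$ in each argument, a $(1/2)$-pair in the hull must consist of $U$ and a mixture $Q$ of the $Q_\theta$. Let $\bar\phi$ be the corresponding mixture of the $\phi_\theta$. Then $\tv(U,Q)$ is the average over $w$ of
\[
\frac12\sum_{y=\pm1}\big(1-(1-\beta)(1+y|\bar\phi(w)|)\big)_+.
\]
This is a convex function of $|\bar\phi(w)|$, equal to $\beta$ at $0$ and to $1/2$ at $1$. So $\tv(U,Q)=1/2$ forces $\bar\phi$ to be a sign vector, and then $Q$ is a single $Q_\theta$.
\end{proof}

\section{Reductions Between Clustering and LFHT}\label{app:clustering}

\begin{proof}[Proof of Lemma~\ref{lem:reductions}]
(a) We build three tests from a clustering algorithm with budget $T$. Each test simulates an instance that is valid when $D=Q$, and answers $Q$ if the algorithm returns the partition of that instance. Each test also stops and answers $Q$ if the algorithm is about to exceed a stated cap, and otherwise it answers $P$. The error when $D=Q$ is thus at most $1/3$. It remains to bound the error when $D=P$.

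For the first test, choose a uniform $r$-subset $S\subseteq[k]$. Place $D$ on $S$ and $P$ elsewhere, and cap the samples from $S$ at $10Tr/k$. If $D=P$, the uncapped run is independent of $S$. By Markov's inequality, the error is at most $1/10+2/\binom kr\leq1/3$.

For the second test, choose a uniform $(r-1)$-subset $S$ and a uniform index $j\notin S$. Place $Q$ on $S$, $D$ on $j$, and $P$ elsewhere, and cap the samples from $j$ at $20T/k$. If $D=P$, the uncapped run is independent of $j$ given $S$. There are more than $k/2$ choices of $j$, so the error is at most $1/10+4/k$.

If the algorithm is non-adaptive, add to the second test a cap of $10Tr/k$ on the samples from $S$. The allocation is independent of $S$, so this adds at most $1/10$ to the error. The total is at most $1/5+4/k\leq1/3$.

(b) Amplify both given tests to error $1/(20k)$, using $O(\log k)$ repetitions. Let index $1$ play the role of $P$, and choose a uniform set $S$ of $\min\{k,\lceil3k/r\rceil\}$ indices. With probability at least $1-e^{-3}$, this set meets the cluster that does not contain index $1$. Apply the test with budget $(T,0,Tr/k)$ to every member of $S$, reusing the samples from index $1$, to find such a member. Then use that member as $Q$ and classify all $k$ distributions with the other test, using fresh reference samples shared by all the classifications. The total error is at most $e^{-3}+1/10<1/3$.

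An adaptive algorithm draws $Q$-samples only from the member it found, so it can afford $s_Q=T$. A non-adaptive algorithm reserves them for every member of $S$, so it can afford $s_Q=Tr/k$. In both cases, the total budget is $O(T\log k)$.
\end{proof}

\end{document}
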